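\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\group}{\mathbb{G}}
\newcommand{\Gpm}{\mathcal{G}_{\pm}}
\newcommand{\Gplus}{\mathcal{G}_{+}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Perm}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dG}{d_{\group}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\mj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}

\title{From complete to bi-Lipschitz geometric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

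\begin{document}
\maketitle

\begin{abstract}
A model for point clouds is complete if it distinguishes all clouds that are not related by a permutation and a rigid motion. It is bi-Lipschitz if it also preserves the Procrustes Matching (PM) distance up to constant factors. Standard complete networks are not bi-Lipschitz, and the known bi-Lipschitz networks are special constructions whose guarantees, in dimension $d\geq3$, exclude nearly degenerate clouds. We show that the second property can be derived from the first.

We give an explicit transformation that turns an invariant model $\Psi$ for $n\geq3$ points into a model that is bi-Lipschitz on all of $\RR^{d\times n}$. It requires only that, on one fixed bounded set, $\Psi$ is $L$-Lipschitz and separates by some $\mu>0$ all pairs at PM distance at least $n^{-6}/512$. Every complete model that is Lipschitz on bounded sets qualifies. The model is called as a black box on at most $4n^2$ `magnified' copies of the input, and the distortion is at most $6000\,n^6L/\mu$ in every dimension. For $k$-WL networks with $k\geq2$ and bi-Lipschitz aggregation, no such calls are needed. When applied to the square root of the Gram matrix, with $\lceil\log_2d\rceil+4$ additional rounds, they are bi-Lipschitz at exactly those orders $k$ at which the geometric $k$-WL test is complete. Finally, we derive a worst-case guarantee for recovering correspondences from invariant node features.
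\end{abstract}

\section{Introduction}
We study models whose input is a set of $n$ points in $\RR^d$, and whose output does not change when the points are reordered, rotated or translated. Such models are the basic tool for learning on molecules, particle systems and shapes.

Much of their theory concerns \emph{completeness}, the ability to distinguish any two point sets that are not related by a symmetry. Completeness is now known for many architectures. These include tensor field networks and a variant of MACE \cite{DM,HDPD}, higher order Weisfeiler--Leman (WL) networks \cite{DR,HAGD}, distance based message passing in the plane \cite{DR}, and vector valued message passing in $\RR^3$ \cite{DADM}.

Completeness says nothing about how well two point sets are distinguished. Sverdlov, Rosen and Dym \cite{SRD} therefore asked for models that are \emph{bi-Lipschitz} with respect to the Procrustes Matching (PM) metric. They showed that planar distance based networks with Lipschitz layers are never bi-Lipschitz, although they can be complete. They then designed a new model. It is bi-Lipschitz everywhere when $d=2$. When $d\geq3$, it is bi-Lipschitz on domains that stay away from the point sets of rank at most $d-2$. No estimate of the constants was given.

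This suggests that stability is a second and harder problem, which has to be solved again for each architecture, and which may require more powerful architectures than completeness does. The goal of this paper is to show that it reduces to the first problem.

\subsection{Main Results}
Our first result (Theorem~\ref{thm:main}) is a black-box reduction. For each scale $\tau>0$ we define an equivariant map $Z_\tau$, which takes a point set to a bounded point set with the same $n$ and $d$. It acts as a magnifying glass: it enlarges small deviations from flatness and from symmetry to a size that depends only on $n$. Given an invariant model $\Psi$, we form a new model $\Psi^\sharp$ from weighted evaluations of $\Psi$ on magnified copies of the input, together with a sorted list of simple invariants. We prove that for all $n\geq3$, all $d$, and all $X,Y\in\RR^{d\times n}$,
\[
\frac{\mu}{300\,n^5L}\,\dG(X,Y)\leq\|\Psi^\sharp(X)-\Psi^\sharp(Y)\|\leq20n\,\dG(X,Y).
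\]
Here $\dG$ is the PM metric, with or without reflections. The assumption is that, on a fixed bounded set, $\Psi$ is $L$-Lipschitz and maps point sets at distance at least $n^{-6}/512$ to vectors at distance at least $\mu$.

This assumption concerns a single resolution, and it is weaker than completeness for Lipschitz models. It follows that every complete family of models that are Lipschitz on bounded sets yields a globally bi-Lipschitz model, with no change to its layers (Corollary~\ref{cor:complete}). This includes smooth networks, polynomial invariants, and the planar networks ruled out in \cite{SRD}. The number of calls to $\Psi$ is at most $4n^2$. It is bounded by a constant when the scales present in the input are within a fixed power of $n$ of each other.

Our second result (Theorem~\ref{thm:wl}) concerns $k$-WL networks with bi-Lipschitz aggregation, for $k\geq2$ and with reflections allowed. For these networks the magnification is needed only in the proof. If the $k$-WL test on distances is complete after $T$ rounds, then every such network with at least $T+\lceil\log_2d\rceil+4$ rounds is globally bi-Lipschitz, once its input is the square root of the Gram matrix. The converse holds as well. Thus, among the orders $k\geq2$, \emph{stability and completeness require the same WL order}. In particular, order $d-1$ suffices on the whole space for every $d\geq3$.

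Finally, we apply the reduction to node features (Theorem~\ref{thm:match}). If the base features satisfy the same assumption for point sets with one marked point, then comparing the new features recovers correspondences up to a noise level that is optimal within a factor independent of the point set.

\subsection{Related work}
The closest work is \cite{SRD}, discussed above. Every quotient of a Euclidean space by a compact group of isometries is known to have some bi-Lipschitz embedding; see \cite{BDMQV}, which also discusses the passage from polynomial to bi-Lipschitz invariants. This existence result does not supply a network or an efficient algorithm. Injectivity is known to imply bi-Lipschitzness for certain piecewise linear maps, such as sorted coorbits of finite groups \cite{BT} and sorting based graph networks \cite{FSW}. These arguments rely on a polyhedral structure, which the rotation group does not have. For finite groups, Cahill, Iverson and Mixon \cite{CIM} turn polynomial invariants into bi-Lipschitz ones by normalization when the action on the sphere is free, and they show that differentiable invariants fail otherwise. Point sets have many nontrivial stabilizers, and dealing with them is the main task here.

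We use three known ideas. The square root of the Gram matrix is bi-Lipschitz for rotations without permutations \cite{BD,Der}. Combining scales by bump functions goes back to Assouad \cite{Ass}. The WL test of order at least two can follow matrix multiplication, a classical fact that underlies the networks of \cite{MBSL}. To our knowledge, the magnification map and the two reductions are new.

\subsection{Definitions}
A point set is a matrix $X\in\RR^{d\times n}$ whose columns are the points. We assume throughout that $n\geq3$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius (or Euclidean) norm and inner product, and $\|\cdot\|_\op$ for the operator norm.

Let $\K$ be $O(d)$ or $SO(d)$, and let $\Perm$ be any group of $n\times n$ permutation matrices. Let $\group$ be the group generated by $\K$, $\Perm$ and the translations. When $\Perm=S_n$, these are the groups $\Gpm$ and $\Gplus$ of \cite{SRD}. Smaller groups $\Perm$ describe points of several types. To handle translations, we replace $X$ by $XJ$, where $J=I-\frac1n\one\one^T$. \emph{From now on all point sets are centralized in this way.} The PM metric is then
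\[
\dG(X,Y)=\min_{R\in\K,\;P\in\Perm}\|X-RYP\|.
\]
An invariant model $f$ is \emph{bi-Lipschitz} if $c\,\dG(X,Y)\leq\|f(X)-f(Y)\|\leq C\,\dG(X,Y)$ for some $c,C>0$ and all $X,Y$. Its \emph{distortion} is the best ratio $C/c$.

We fix two constants and a compact set:
\[
\theta=\frac1{32n^6},\qquad\eta=\frac\theta{16}=\frac1{512n^6},\qquad\B=\{Z\in\RR^{d\times n}:\ Z\one=0,\ \|Z\|_\op\leq2\}.
\]

\begin{definition}[Separating models]\label{def:sep}
A $\K\times\Perm$ invariant function $\Psi:\B\to\RR^m$ is \emph{$(L,\mu)$-separating}, where $L,\mu>0$, if it is $L$-Lipschitz and
\[
\dG(Z,Z')\geq\eta\quad\Longrightarrow\quad\|\Psi(Z)-\Psi(Z')\|\geq\mu\qquad\text{for all }Z,Z'\in\B.
\]
\end{definition}
Comparing $0$ with a point set of norm $\eta$ shows that $\mu/L\leq\eta$.

We denote $S_X=(X^TX)^{1/2}\in\RR^{n\times n}$. Theorem 3 of \cite{Der} states that
\begin{equation}\label{eq:derksen}
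\min_{R\in O(d)}\|X-RY\|\leq\|S_X-S_Y\|\leq\sqrt2\min_{R\in O(d)}\|X-RY\|.
\end{equation}
We will also use the following fact. If $A,A'$ are symmetric, with orthonormal eigenvectors $u_i,u_j'$ and eigenvalues $\lambda_i,\lambda_j'$, and $g:\RR\to\RR$ is any function, then $u_i^T(g(A)-g(A'))u_j'=(g(\lambda_i)-g(\lambda_j'))\,u_i^Tu_j'$. Consequently,
\begin{equation}\label{eq:spectral}
\langle A-A',g(A)-g(A')\rangle\geq0\ \text{ for nondecreasing }g,\qquad\|g(A)-g(A')\|\leq\mathrm{Lip}(g)\,\|A-A'\|.
\end{equation}

\section{Magnifying a point set}
Invariant models lose sensitivity near point sets that are flat, and near point sets that are symmetric. Both situations are visible in $S_X$. Flat point sets give small eigenvalues. Symmetric point sets give repeated entries, so nearly symmetric ones give small gaps between entries. We enlarge the small eigenvalues by whitening, and the small gaps by replacing entries with their ranks.

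\paragraph{Scales} Let $s_1\leq\dots\leq s_{n^2}$ be the entries of $S_X$ in sorted order, and let $\gamma_t=s_{t+1}-s_t$. Let $\sigma_1\geq\dots\geq\sigma_n$ be the eigenvalues of $S_X$, that is, the singular values of $X$ padded with zeros. We set
\[
h(X)=(s_1,\dots,s_{n^2},\sigma_1,\dots,\sigma_n),\qquad a(X)=(\gamma_1,\dots,\gamma_{n^2-1},\sigma_1,\dots,\sigma_n).
\]
The $M=n^2+n-1\leq2n^2$ coordinates of $a(X)$ are called the \emph{scales} of $X$. Both $h$ and $a$ are invariant. Sorting is $1$-Lipschitz, and so is the vector of singular values (Mirsky's inequality). With \eqref{eq:derksen}, this gives
\begin{equation}\label{eq:h}
\|h(X)-h(Y)\|\leq\sqrt3\,\|X-Y\|,\qquad\|a(X)-a(Y)\|\leq2\|h(X)-h(Y)\|.
\end{equation}

\paragraph{Whitening} Fix $\tau>0$. Let $W_X$ be obtained from $X$ by replacing each singular value $\sigma$ with $\min(\sigma/\tau,1)$. Then $\tau W_X$ is the nearest point to $X$ in the convex set $\{\|\cdot\|_\op\leq\tau\}$, so
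\begin{equation}\label{eq:W}
\|W_X-W_Y\|\leq\|X-Y\|/\tau.
\end{equation}
We denote
\[
Q_X=W_X^TW_X=g_\tau(S_X),\qquad\text{where }g_\tau(x)=\min\big(\max(x,0)/\tau,\,1\big)^2.
\]

\paragraph{Ranks} Let $r_u=\sum_{t<u}\min(\gamma_t/\tau,1)$. Define the symmetric matrix $F_X$ by
\[
(F_X)_{ij}=r_u\quad\text{whenever }(S_X)_{ij}=s_u.
\]
This is well defined, because equal entries are separated only by gaps of size zero. The entries of $F_X$ lie in $[0,n^2]$, so $\|F_X\|\leq n^3$ and $\|F_X-F_Y\|\leq n^3$.

\paragraph{The magnified point set} We define
\begin{equation}\label{eq:Z}
Z_\tau(X)=W_X\Big(I+\theta F_X\big(I-\tfrac12Q_X\big)\Big)J.
\end{equation}
In words, each whitened point is moved slightly along a rank weighted sum of the whitened points, and the result is centralized. Clearly $Z_\tau(RXP)=RZ_\tau(X)P$ for all $R\in O(d)$ and all permutation matrices $P$. Since $X$ is centralized, $W_XJ=W_X$ and $Q_XJ=JQ_X=Q_X$. Writing $\tilde F_X=JF_XJ$, we therefore have
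\begin{equation}\label{eq:Z2}
Z_\tau(X)=W_X+\theta\,W_X\tilde F_X\big(I-\tfrac12Q_X\big),\qquad\|Z_\tau(X)-W_X\|\leq\theta n^3.
\end{equation}
In particular, $Z_\tau(X)\in\B$.

The rank matrix $F_X$ is generally not the Gram matrix of a point set in $\RR^d$, and $Z_\tau(X)$ retains only part of it. We will show that this part is enough. The reason is that ranks and whitening are both monotone functions of $S_X$, so their effects cannot cancel. We begin with the ranks.

\begin{lemma}\label{lem:ranks}
Let $D=S_X-S_Y$, $E=F_X-F_Y$ and $\delta=\|s(X)-s(Y)\|$. Suppose that every gap $\gamma_t(X)$ that is smaller than $\tau$ is at most $\beta$, where $\beta\geq0$. Then
\[
\|E\|\leq\frac{3n^2}\tau\|D\|,\qquad\langle D,E\rangle\geq\Big(1-\frac{2n^2\delta}\tau\Big)\|D\|-n^3\beta-2n^3\delta.
\]
\end{lemma}
\begin{proof}
Choose bijections $u,v:[n]^2\to[n^2]$ with $(S_X)_{ij}=s_{u(i,j)}(X)$ and $(S_Y)_{ij}=s_{v(i,j)}(Y)$. Define
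\[
D'_{ij}=s_{u(i,j)}(X)-s_{v(i,j)}(X),\qquad E'_{ij}=r_{u(i,j)}(X)-r_{v(i,j)}(X).
\]
Then $\|D-D'\|=\delta$ and $\|E'\|\leq n^3$. Each entry of $E-E'$ has absolute value at most $\frac1\tau\sum_t|\gamma_t(X)-\gamma_t(Y)|\leq2n\delta/\tau$. Hence $\|E-E'\|\leq2n^2\delta/\tau$.

Up to a common sign, $D'_{ij}$ and $E'_{ij}$ are the sums of $\gamma_t(X)$ and of $\min(\gamma_t(X)/\tau,1)$ over the same interval of indices $t$. In particular $|E'_{ij}|\leq|D'_{ij}|/\tau$. So $\tau\|E\|\leq\|D\|+\delta+2n^2\delta$, and the first claim follows from $\delta\leq\|D\|$.

We also see that $D'_{ij}E'_{ij}\geq0$. If $|D'_{ij}|>n^2\beta$, then the interval contains a gap of size at least $\tau$, so $|E'_{ij}|\geq1$. The remaining entries of $D'$ have total Frobenius norm at most $n^3\beta$. Therefore
\[
\langle D',E'\rangle\geq\sum_{|D'_{ij}|>n^2\beta}|D'_{ij}|\geq\|D'\|-n^3\beta\geq\|D\|-\delta-n^3\beta.
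\]
The second claim now follows from $\langle D,E\rangle=\langle D',E'\rangle+\langle D-D',E'\rangle+\langle D,E-E'\rangle$.
\end{proof}

\begin{lemma}\label{lem:lip}
For all $X,Y$ and $\tau>0$ we have $\|Z_\tau(X)-Z_\tau(Y)\|\leq2\|X-Y\|/\tau$.
\end{lemma}
\begin{proof}
Put $\epsilon=\|X-Y\|/\tau$. By \eqref{eq:W}, $\|W_X-W_Y\|\leq\epsilon$ and $\|Q_X-Q_Y\|\leq2\epsilon$. By Lemma~\ref{lem:ranks} and \eqref{eq:derksen}, $\|\tilde F_X-\tilde F_Y\|\leq3\sqrt2\,n^2\epsilon$. Changing the factors in \eqref{eq:Z2} one at a time gives the bound $\epsilon+\theta(n^3+3\sqrt2\,n^2+n^3)\epsilon\leq2\epsilon$.
\end{proof}

The next theorem is the core of the paper. It says that if the magnified point sets agree to the fixed accuracy $\eta$, then the original point sets agree up to the scales that were too small to be magnified. The accuracy $\eta$ does not appear in the conclusion.

\begin{theorem}[Magnification]\label{thm:mag}
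Let $\tau>0$ and $\beta\geq0$. Suppose that
\begin{enumerate}
\item every scale of $X$ or of $Y$ that is smaller than $\tau$ is at most $\beta$;
\item $\delta:=\|s(X)-s(Y)\|\leq\tau/(8n^2)$;
\item $\dG(Z_\tau(X),Z_\tau(Y))\leq\eta$.
\end{enumerate}
Then $\dG(X,Y)\leq14\,n^{7/2}(\beta+\delta)$.
\end{theorem}
\begin{proof}
By equivariance, we may replace $Y$ with an element of its orbit and assume that $\|Z_\tau(X)-Z_\tau(Y)\|\leq\eta$. Let $D$ and $E$ be as in Lemma~\ref{lem:ranks}, and put $\tilde E=JEJ$ and $\bar Q_X=I-Q_X$.

\textbf{Step 1: Comparing the Gram matrices.} Expanding \eqref{eq:Z2} gives
\begin{equation}\label{eq:gram}
Z_\tau(X)^TZ_\tau(X)=Q_X+\theta\big(\tilde F_X-\bar Q_X\tilde F_X\bar Q_X\big)+\theta^2\Xi_X,
\end{equation}
where $\Xi_X=(I-\frac12Q_X)\tilde F_XQ_X\tilde F_X(I-\frac12Q_X)$ has norm at most $n^6$. In an eigenbasis of $Q_X$, the matrix in parentheses in \eqref{eq:gram} is obtained by multiplying the entries of $\tilde F_X$ by numbers in $[0,1]$. Its norm is thus at most $n^3$.

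Let $\Delta$ be the left hand side of \eqref{eq:gram} minus the same expression for $Y$. Both magnified point sets lie in $\B$, so $\|\Delta\|\leq4\eta=\theta/4$. By \eqref{eq:gram}, the matrix $q=Q_X-Q_Y$ satisfies
\[
\|q\|\leq\theta/4+2\theta n^3+2\theta^2n^6\leq3\theta n^3.
\]
Next, we use the identity
\[
\bar Q_X\tilde F_X\bar Q_X-\bar Q_Y\tilde F_Y\bar Q_Y=\bar Q_X\tilde E\bar Q_Y-\bar Q_X\tilde F_Xq-q\tilde F_Y\bar Q_Y
\]
to write
\begin{equation}\label{eq:Delta}
\Delta=q+\theta\big(\tilde E-\bar Q_X\tilde E\bar Q_Y\big)+\mathcal E,\qquad\|\mathcal E\|\leq2\theta n^3\|q\|+2\theta^2n^6\leq8\theta^2n^6=\theta/4.
\end{equation}

\textbf{Step 2: Monotonicity.} We take the inner product of \eqref{eq:Delta} with $D$ and examine the terms.

First, $\langle D,q\rangle\geq0$ by \eqref{eq:spectral}, because $g_\tau$ is nondecreasing. Second, $\langle D,\tilde E\rangle=\langle D,E\rangle$, because $JDJ=D$. Third, $\bar Q_X$ annihilates the eigenvectors of $S_X$ with eigenvalue at least $\tau$, and the other eigenvalues are at most $\beta$. Hence $\|\bar Q_XS_X\|\leq\sqrt n\,\beta$, and the same holds for $Y$. It follows that
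\[
\|\bar Q_XD\bar Q_Y\|\leq\|\bar Q_XS_X\|+\|S_Y\bar Q_Y\|\leq2\sqrt n\,\beta,
\]
and so $|\langle D,\bar Q_X\tilde E\bar Q_Y\rangle|\leq2n^{7/2}\beta$.

Since $\|\Delta\|+\|\mathcal E\|\leq\theta/2$, dividing by $\theta$ gives
\[
\langle D,E\rangle\leq\tfrac12\|D\|+2n^{7/2}\beta.
\]
On the other hand, Lemma~\ref{lem:ranks} and the second assumption give $\langle D,E\rangle\geq\frac34\|D\|-n^3\beta-2n^3\delta$. Together,
\begin{equation}\label{eq:D}
\|D\|\leq12\,n^{7/2}(\beta+\delta).
\end{equation}
By \eqref{eq:derksen}, this proves the theorem when $\K=O(d)$.

\textbf{Step 3: Orientation.} Let $\K=SO(d)$, and let $\sigma_d$ be the $d$-th singular value of $X$, taken to be zero if $d>n$.

If $\sigma_d<\tau$, then $\sigma_d\leq\beta$, and some reflection moves $X$ by only $2\sigma_d\leq2\beta$. Composing with this reflection if necessary, we obtain $\dG(X,Y)\leq\|D\|+2\beta$, which suffices by \eqref{eq:D}.

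If $\sigma_d\geq\tau$, then $W_XW_X^T=I_d$. By \eqref{eq:Z2}, $\|W_X-W_Y\|\leq\eta+2\theta n^3<1$. Thus $W_XW_Y^T=I_d+W_X(W_Y-W_X)^T$ has positive determinant. We can write $X=C_XW_X$, where $C_X$ is positive definite with eigenvalues $\max(\sigma_i,\tau)$, and likewise for $Y$. Therefore $\det(XY^T)>0$. The minimizer of $\|X-RY\|$ over $O(d)$ is the orthogonal polar factor of $XY^T$, so it lies in $SO(d)$. Hence $\dG(X,Y)\leq\|D\|$.
\end{proof}

\section{Bi-Lipschitz models from complete models}
We now explain how to choose $\tau$ in a Lipschitz way, and how to combine the resulting evaluations of a given model.

\paragraph{Choice of magnifications} For $j\in\mathbb Z$, let $\tau_j=n^j$ and
\[
\chi_j(x)=\max\big(0,\ \min(\tau_j,\ x-\tau_j,\ \tau_{j+2}-x)\big).
\]
This function is $1$-Lipschitz and takes values in $[0,\tau_j]$. It is positive exactly on $(\tau_j,\tau_{j+2})$, and it equals $\tau_j$ on $[2\tau_j,2\tau_{j+1}]$. For each $x$ and each parity of $j$, at most one value $\chi_j(x)$ is nonzero.

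\paragraph{The model} Given an $(L,\mu)$-separating model $\Psi$, let $\Psi_0=(\Psi-\Psi(0))/L$. We define
\begin{align}
\Phi_{t,p}(X)&=\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\chi_j\big(a_t(X)\big)\,\Psi_0\big(Z_{\tau_j}(X)\big),\qquad t\in[M],\ p\in\{0,1\},\label{eq:Phi}\\
\Psi^\sharp(X)&=\big(h(X),\ (\Phi_{t,p}(X))_{t,p}\big)\in\RR^{n^2+n+2Mm}.\label{eq:sharp}
\end{align}
This model is $\group$ invariant. The point sets passed to $\Psi$, and their weights, do not depend on $\Psi$.

\paragraph{Cost} Only the indices $j$ with a nonzero weight require a call to $\Psi$. If $a_{\max}$ and $a_{\min}$ are the largest and smallest nonzero scales of $X$, then there are at most
\[
\min\big\{4n^2,\ 3+\log_n(a_{\max}/a_{\min})\big\}
\]
such indices. The rest of the computation consists of one singular value decomposition, one sort of $n^2$ numbers, $O(n^2d)$ arithmetic operations per call, and writing the output.

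\begin{theorem}\label{thm:main}
Let $n\geq3$ and $d\geq1$, and let $\Psi$ be $(L,\mu)$-separating. Then for all $X,Y\in\RR^{d\times n}$,
\[
\frac\mu{300\,n^5L}\,\dG(X,Y)\leq\|\Psi^\sharp(X)-\Psi^\sharp(Y)\|\leq20n\,\dG(X,Y).
\]
In particular, $\Psi^\sharp$ has distortion at most $6000\,n^6L/\mu$.
\end{theorem}
\begin{proof}
Put $\kappa=\mu/L\leq\eta$. The function $\Psi_0$ is $(1,\kappa)$-separating, and $\|\Psi_0(Z)\|\leq\|Z\|\leq2\sqrt n$ on $\B$.

\textbf{Step 1: Upper Lipschitzness.} By invariance, we may assume that $\|X-Y\|=\dG(X,Y)$. By Lemma~\ref{lem:lip} and the bound $\chi_j\leq\tau_j$, each term of \eqref{eq:Phi} changes by at most
\[
2\sqrt n\,|a_t(X)-a_t(Y)|+2\|X-Y\|
\]
when $X$ is replaced by $Y$. For given $t$ and $p$, at most two terms are nonzero at $X$ or at $Y$. Summing squares over $t$ and $p$, and using \eqref{eq:h}, we obtain
\begin{align*}
\|\Psi^\sharp(X)-\Psi^\sharp(Y)\|&\leq\|h(X)-h(Y)\|+4\sqrt{2n}\,\|a(X)-a(Y)\|+4\sqrt{2M}\,\|X-Y\|\\
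&\leq\big(\sqrt3+8\sqrt{6n}+8n\big)\|X-Y\|\leq20n\|X-Y\|.
\end{align*}

\textbf{Step 2: Choosing a scale.} For the lower bound, denote
\[
\delta=\|\Psi^\sharp(X)-\Psi^\sharp(Y)\|,\qquad B=20\,n^{3/2}/\kappa.
\]
Then $\|h(X)-h(Y)\|\leq\delta$, and corresponding scales of $X$ and $Y$ differ by at most $2\delta$.

Suppose first that all scales of $X$ are at most $B\delta$. Then $\|X\|\leq\sqrt nB\delta$ and $\|Y\|\leq\|X\|+\delta$. So $\dG(X,Y)\leq(2\sqrt nB+1)\delta$, which is stronger than the claim.

Otherwise, let $a_t(X)$ be the smallest scale of $X$ that is larger than $B\delta$. Choose $j$ with $2\tau_j\leq a_t(X)<2\tau_{j+1}$, and put $\tau=\tau_j$. Then
\begin{equation}\label{eq:ratio}
\frac\delta\tau\leq\frac{2n}B=\frac\kappa{10\sqrt n}\leq\frac1{8n^2}.
\end{equation}
Every scale of $X$ is at least $2\tau$ or at most $B\delta$. Hence every scale of $Y$ is at least $\tau$ or at most $(B+2)\delta$. The first two assumptions of Theorem~\ref{thm:mag} therefore hold with $\beta=(B+2)\delta$.

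\textbf{Step 3: Lower Lipschitzness.} By \eqref{eq:ratio}, $a_t(Y)$ lies in $(\tau_j,\tau_{j+2})$. For $p\equiv j\pmod2$ we thus have
\[
\Phi_{t,p}(X)=\tau\,\Psi_0(Z_\tau(X)),\qquad\Phi_{t,p}(Y)=\tau'\,\Psi_0(Z_\tau(Y)),
\]
where $\tau'=\chi_j(a_t(Y))$ satisfies $|\tau-\tau'|\leq2\delta$. These two vectors are at distance at most $\delta$. Using \eqref{eq:ratio} again,
\[
\|\Psi_0(Z_\tau(X))-\Psi_0(Z_\tau(Y))\|\leq\frac{\delta+4\sqrt n\,\delta}\tau\leq\frac\kappa2.
\]
Since $\Psi_0$ is $(1,\kappa)$-separating, $\dG(Z_\tau(X),Z_\tau(Y))<\eta$. Theorem~\ref{thm:mag} now gives
\[
\dG(X,Y)\leq14\,n^{7/2}(B+3)\,\delta\leq300\,n^5\delta/\kappa.\qedhere
\]
\end{proof}

Completeness theorems are often stated for a family of models, where the separating member may depend on the pair of inputs. This weak form is all we need.

\begin{corollary}\label{cor:complete}
Let $\mathcal F$ be a family of invariant models, each of which is Lipschitz on $\B$. Suppose that every pair $Z,Z'\in\B$ with $\dG(Z,Z')>0$ is distinguished by some member of $\mathcal F$. Then there is a concatenation $\Psi$ of finitely many members of $\mathcal F$ such that $\Psi^\sharp$ is bi-Lipschitz on all of $\RR^{d\times n}$. If a single member $\Psi$ distinguishes all such pairs, then $\Psi^\sharp$ itself is bi-Lipschitz.
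\end{corollary}
\begin{proof}
The set of pairs in $\B^2$ at distance at least $\eta$ is compact. It is covered by the open sets $\{(Z,Z'):f(Z)\neq f(Z')\}$, $f\in\mathcal F$. Let $\Psi$ be the concatenation corresponding to a finite subcover. The function $\|\Psi(Z)-\Psi(Z')\|$ has a positive minimum $\mu$ on this compact set, so Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Examples} The following models satisfy the assumptions of Corollary~\ref{cor:complete}.
\begin{enumerate}
\item For $d=2$ and $\group=\Gpm$: distance based message passing with three rounds and Lipschitz layers, which is complete by \cite{DR}. By \cite{SRD}, no such model $\Psi$ is bi-Lipschitz. Nevertheless, for a suitable choice of $\Psi$, the model $\Psi^\sharp$ is.
\item For $d\leq n$ and $\group=\Gpm$ or $\Gplus$: the invariant polynomials of degree at most $6dn^2$, which are complete by \cite{HDPD}. For $d=3$ and $\group=\Gplus$, the same holds for the tensor field and MACE networks analyzed there.
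\item For $d=3$ and $\group=\Gplus$: the sum aggregation network of \cite{DADM}. With an analytic non-polynomial activation and $6n+1$ heads, it is complete for almost every choice of parameters. For all these parameters, $\Psi^\sharp$ is bi-Lipschitz.
\end{enumerate}

\paragraph{From H\"older to Lipschitz} Theorem~\ref{thm:main} also removes H\"older exponents. If $\Psi$ is $L$-Lipschitz and $\|\Psi(Z)-\Psi(Z')\|\geq c\,\dG(Z,Z')^\alpha$ on $\B$, then we can take $\mu=c\eta^\alpha$. For fixed $\alpha$, the distortion of $\Psi^\sharp$ is then $L/c$ times a polynomial in $n$. For instance, the comparison of metrics in \cite{SRD} shows that a model that is bi-Lipschitz for the Hard Gromov--Wasserstein metric satisfies this with $\alpha=2$, at a polynomial loss in the constants. It therefore yields a model that is bi-Lipschitz for the PM metric, with distortion larger by a factor polynomial in $n$.

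\section{\texorpdfstring{$k$}{k}-WL geometric models and bi-Lipschitzness}
In this section $\group=\Gpm$ and $k\geq2$. We show that a standard $k$-WL network needs no magnified inputs, because its first few rounds already contain the same information.

\paragraph{The test} For a symmetric matrix $A\in\RR^{n\times n}$ and a tuple $\mi\in[n]^k$, define colors by
\[
\col^0_\mi=(A_{i_ai_b})_{a,b\in[k]},\qquad\col^{t+1}_\mi=\Big(\col^t_\mi,\ \lms\big(\col^t_{\mi[1\leftarrow l]},\dots,\col^t_{\mi[k\leftarrow l]}\big):l\in[n]\rms\Big),
\]
where $\mi[a\leftarrow l]$ is $\mi$ with its $a$-th entry replaced by $l$. Two matrices are \emph{$T$-equivalent} if their multisets of colors after $T$ rounds agree. The test is \emph{complete after $T$ rounds} on $\RR^{d\times n}$ if point sets with $T$-equivalent distance matrices are always $\Gpm$ isomorphic.

\paragraph{The model} A \emph{$k$-WL model} with $T$ rounds is given by
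\begin{align*}
f^0_\mi&=\big((S_X)_{i_ai_b}\big)_{a,b\in[k]},\\
f^{t+1}_\mi&=\psi_t\Big(f^t_\mi,\ \lms\big(f^t_{\mi[1\leftarrow l]},\dots,f^t_{\mi[k\leftarrow l]}\big):l\in[n]\rms\Big),\\
H(X)&=\phi\big(\lms f^T_\mi:\mi\in[n]^k\rms\big).
\end{align*}
It has \emph{bi-Lipschitz aggregation} if $\phi$ and all $\psi_t$ are bi-Lipschitz. Here, as in \cite{SRD}, we use the $\infty$-norm on vectors, the $\infty$-Wasserstein distance on multisets, and the maximum of the two on pairs. Such functions can be built by sorting linear projections \cite{BHS,BT}.

\begin{theorem}\label{thm:wl}
Let $n\geq3$, $d\geq1$ and $k\geq2$.
\begin{enumerate}
\item Suppose that the $k$-WL test is complete after $T$ rounds on $\RR^{d\times n}$. Then every $k$-WL model with bi-Lipschitz aggregation and at least $T+\lceil\log_2d\rceil+4$ rounds is bi-Lipschitz with respect to $d_{\Gpm}$ on all of $\RR^{d\times n}$.
\item Conversely, if some $k$-WL model with $T$ rounds is complete on $\RR^{d\times n}$, then the $k$-WL test is complete after $T+\lceil\log_2d\rceil+3$ rounds.
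\end{enumerate}
\end{theorem}
The $(d-1)$-WL test is complete after three rounds \cite{DR}. So for $d\geq3$, order $d-1$ and $\lceil\log_2d\rceil+7$ rounds give a bi-Lipschitz model with no restriction on the domain. In $\RR^3$, nine rounds of order two suffice.

We first record how colors determine matrix products. Fix symmetric matrices $A,A'$. We call a pair of matrices $(B,B')$ \emph{$t$-readable} if
\[
\col^t_\mi(A)=\col^t_\mj(A')\quad\Longrightarrow\quad B_{i_ai_b}=B'_{j_aj_b}\ \text{ for all }a,b\in[k].
\]
The pair $(A,A')$ is $0$-readable, and a $t$-readable pair is $(t+1)$-readable. Readability is preserved by linear combinations and by entrywise functions, applied identically on both sides.

\begin{lemma}\label{lem:read}
If $(B,B')$ and $(C,C')$ are $t$-readable, then $(BC,B'C')$ is $(t+1)$-readable. If $B,B'$ are symmetric, $(B,B')$ is $t$-readable, and $A,A'$ are $(t+T)$-equivalent, then $B,B'$ are $T$-equivalent.
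\end{lemma}
\begin{proof}
Suppose that $\col^{t+1}_\mi(A)=\col^{t+1}_\mj(A')$. There is a bijection $l\mapsto l'$ such that $\mi[e\leftarrow l]$ and $\mj[e\leftarrow l']$ have the same color at round $t$, for every $e\in[k]$. Taking $e\neq a$ gives $B_{i_al}=B'_{j_al'}$, and taking $e\neq b$ gives $C_{li_b}=C'_{l'j_b}$. Multiplying and summing over $l$ proves the first claim. For the second, induction on $T$ shows that $\col^{t+T}_\mi(A)=\col^{t+T}_\mj(A')$ implies $\col^T_\mi(B)=\col^T_\mj(B')$.
\end{proof}
In particular, a product of at most $2^r$ pairs that are $t$-readable is $(t+r)$-readable.

\begin{proof}[Proof of Theorem~\ref{thm:wl}]
We begin with the converse. Let $A,A'$ be the distance matrices of $X,Y$. We have $X^TX=-\frac12JA^{\circ2}J$, where $A^{\circ2}$ is the entrywise square. Expanding $J$ shows that $(X^TX,Y^TY)$ is $2$-readable. These two matrices have at most $2d$ nonzero eigenvalues between them. By interpolation, one polynomial of degree at most $2d$, with no constant term, maps them to $S_X$ and $S_Y$. So $(S_X,S_Y)$ is $(\lceil\log_2d\rceil+3)$-readable. If $A,A'$ are $(T+\lceil\log_2d\rceil+3)$-equivalent, then $S_X,S_Y$ are $T$-equivalent. Every model with $T$ rounds then agrees on $X$ and $Y$, which proves the second claim.

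For the first claim, let $T'$ be the number of rounds of $H$. Upper Lipschitzness follows from \eqref{eq:derksen} and invariance, since all layers are Lipschitz. It remains to prove lower Lipschitzness.

\textbf{Step 1: From features to colors.} Let $c\leq1$ be a common lower Lipschitz constant of $\phi$ and the $\psi_t$. Suppose that $\|H(X)-H(Y)\|\leq\delta$, and put $\epsilon=c^{-T'-1}\delta$. Let $q$ be any function such that $q(x)=q(y)$ whenever $x$ is an entry of $S_X$, $y$ is an entry of $S_Y$, and $|x-y|\leq\epsilon$. Let $A,A'$ be obtained by applying $q$ to the entries of $S_X,S_Y$. By induction on $t$,
\[
\|f^t_\mi(X)-f^t_\mj(Y)\|_\infty\leq c^t\epsilon\quad\Longrightarrow\quad\col^t_\mi(A)=\col^t_\mj(A')\ \text{ and }\ \|f^0_\mi(X)-f^0_\mj(Y)\|_\infty\leq\epsilon.
\]
The lower bound for $\phi$ provides a bijection of tuples for which the premise holds with $t=T'$. Thus $A$ and $A'$ are $T'$-equivalent. Each entry of $S_X$ occurs as $(S_X)_{i_1i_2}$ for the same number of tuples, so this bijection also shows that $\|s(X)-s(Y)\|_\infty\leq\epsilon$.

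\textbf{Step 2: Choosing a scale.} Suppose that $H$ is not lower Lipschitz. Then there is a sequence of pairs $X,Y$ and numbers $\delta>0$ with
\[
\|H(X)-H(Y)\|\leq\delta=o(\rho),\qquad\rho:=d_{\Gpm}(X,Y).
\]
We omit the index of the sequence, and all asymptotic notation refers to it. Divide $[\delta,\rho]$ into $2M+1$ intervals whose endpoints have a common ratio $\omega^2$, so that $\omega\to\infty$. The interior of one of these intervals contains no scale of $X$ or $Y$. Let $\tau$ be its geometric midpoint. Then $\epsilon=o(\tau)$ and $\tau=o(\rho)$, and every scale of $X$ or $Y$ is at most $\tau/\omega$ or at least $\omega\tau$.

\textbf{Step 3: Reading the ranks.} The gaps of size at least $\omega\tau$ divide the entries of $S_X$ into clusters of diameter $o(\tau)$. Let $q(x)$ be the smallest entry in the cluster nearest to $x$. Far enough along the sequence, $q$ satisfies the condition of Step 1. So $A,A'$ are $T'$-equivalent, and
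\[
\|A-S_X\|=o(\tau),\qquad\|A'-S_Y\|=o(\tau).
\]
Number the clusters $0,1,2,\dots$ in increasing order. Let $N,N'$ be obtained from $A,A'$ by replacing each entry with the number of its cluster. The pair $(N,N')$ is $0$-readable. Since $\|s(X)-s(Y)\|_\infty=o(\tau)$, the definition of the rank matrices gives
\[
F_X=N+o(1),\qquad F_Y=N'+o(1).
\]

\textbf{Step 4: Reading the whitening.} By Weyl's inequality, each eigenvalue of $A$ or $A'$ is either $o(\tau)$ in absolute value or at least $\tau$. The set $\Lambda$ of eigenvalues of the second kind has at most $2d$ elements. The polynomial
\[
p(x)=1-\prod_{\lambda\in\Lambda}(1-x/\lambda)
\]
equals $1$ on $\Lambda$, and is $o(1)$ on the remaining eigenvalues. Hence $p(A)=g_\tau(A)+o(1)$, and the same holds for $A'$. The function $g_\tau$ is $(2/\tau)$-Lipschitz, so \eqref{eq:spectral} gives
\[
Q_X=p(A)+o(1),\qquad Q_Y=p(A')+o(1).
\]
Since $p(0)=0$ and $\deg p\leq2d$, the pair $(p(A),p(A'))$ is $(\lceil\log_2d\rceil+1)$-readable.

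\textbf{Step 5: Applying completeness.} Omitting the final factor $J$ in \eqref{eq:Z} only translates $Z_\tau(X)$. The Gram matrix of this translate is a fixed linear combination of products of between one and five factors $Q_X$ and $F_X$. Let $B$ be the result of substituting $p(A)$ and $N$ for these factors, and define $B'$ in the same way. Then $(B,B')$ is $(\lceil\log_2d\rceil+4)$-readable. So is the pair of matrices with entries
\[
B_{ii}+B_{jj}-2B_{ij}\qquad\text{and}\qquad B'_{ii}+B'_{jj}-2B'_{ij}.
\]
By Lemma~\ref{lem:read}, these two matrices are $T$-equivalent. All factors are bounded, so they differ by $o(1)$ from the squared distance matrices of $Z_\tau(X)$ and $Z_\tau(Y)$.

Pass to a subsequence along which $Z_\tau(X)\to Z$ and $Z_\tau(Y)\to Z'$ in $\B$. The relation of $T$-equivalence is a finite combination, by `and' and `or', of equalities between entries of the two matrices. It is therefore closed under limits, and it is preserved by entrywise square roots. Thus $Z$ and $Z'$ have $T$-equivalent distance matrices, and by assumption they are isomorphic.

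It follows that eventually $d_{\Gpm}(Z_\tau(X),Z_\tau(Y))\leq\eta$ and $\|s(X)-s(Y)\|\leq n\epsilon\leq\tau/(8n^2)$. Theorem~\ref{thm:mag}, with $\beta=\tau$, gives $\rho\leq14\,n^{7/2}(\tau+n\epsilon)=o(\rho)$. This is a contradiction.
\end{proof}

\section{Recovering correspondences}
The experiments in \cite{SRD} match two point sets by computing rotation invariant features for each point, and then comparing the features. The authors hypothesized that bi-Lipschitzness helps in this task. We prove a guarantee of this kind.

Let $\psi:\B\to\RR^{m\times n}$ satisfy $\psi(RZP)=\psi(Z)P$ for all $R\in\K$ and $P\in S_n$, and denote its columns by $\psi_i$. Let $\Perm$ be the group of permutations that fix the first point. We assume that $\psi_1$ is $(L,\mu)$-separating for $\K\times\Perm$. For $d=3$ and $\K=SO(3)$, one example is obtained by running the complete network of \cite{DADM} with a charge that marks the $i$-th point.

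We define $\psi_i^\sharp$ by using $\psi_i$ in \eqref{eq:Phi}--\eqref{eq:sharp}. All $n$ features are obtained from the same calls to $\psi$. The amount of noise that a point set can tolerate is governed by its \emph{symmetry gap}
\[
\Gamma(X)=\min_{P\in S_n\setminus\{I\}}\ \min_{R\in\K}\|X-RXP\|.
\]

\begin{theorem}\label{thm:match}
Let $\psi$ be as above, and let $Y$ be obtained from $X+V$ by a permutation, an element of $\K$ and a translation. If
\[
\|V\|<\frac\mu{12000\,n^6L}\,\Gamma(X),
\]
then for every $i$, the unique nearest neighbor of $\psi^\sharp_i(X)$ among $\psi^\sharp_1(Y),\dots,\psi^\sharp_n(Y)$ is the feature of the point corresponding to $i$. Conversely, for every $X$, no method recovers the permutation for all noise with $\|V\|\leq\Gamma(X)/2$.
\end{theorem}
\begin{proof}
By equivariance we may assume that $Y=X+V$, and centralizing $V$ does not increase its norm. If $P_i$ moves the $i$-th column to the first position, then $\psi^\sharp_i(X)=\psi^\sharp_1(XP_i)$. Theorem~\ref{thm:main} therefore gives $\|\psi^\sharp_j(X)-\psi^\sharp_j(Y)\|\leq20n\|V\|$ for all $j$. For $j\neq i$, a permutation that moves $j$ to $i$ is not the identity. So the same theorem gives
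\[
\|\psi^\sharp_i(X)-\psi^\sharp_j(X)\|\geq\frac\mu{300\,n^5L}\,\Gamma(X)>40n\|V\|.
\]
The first claim follows from the triangle inequality. For the second, let $R$ and $P$ attain $\Gamma(X)$. The point set $\frac12(X+RXP)$ is at distance $\Gamma(X)/2$ from both $X$ and $RXP$, so it is consistent with two different permutations.
\end{proof}

Our results show that the existence of bi-Lipschitz models within these architectures is a question about separation alone. They do not show that the constants are small. The powers of $n$ in Theorem~\ref{thm:main} were not optimized, Theorem~\ref{thm:wl} gives no explicit constants, and we have not estimated $L/\mu$ for any specific network or run experiments. The ratio $L/\mu$ involves one bounded set and one resolution, and finding architectures for which it is small is the natural next step.

\end{document}
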